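\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exact Identification Rate and Depth Threshold of\\ Directed Simplicial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed Simplicial Neural Networks (Dir-SNNs) are known to separate some pairs of digraphs that Directed Graph Neural Networks (Dir-GNNs) confuse. We determine the size of this advantage. Consider a class of $n$-vertex digraphs on which every Dir-GNN is constant. For all balanced classes, from bounded to linear degree, we prove that one two-dimensional Dir-SNN distinguishes a $1-e^{-\lambda}+o(1)$ fraction of the class from \emph{every} non-isomorphic digraph, using $(1+\varepsilon)\log_\beta n+O(1)$ layers. The parameters $\lambda$ and $\beta$ are explicit functions of the class. Both bounds are optimal: no depth or dimension increases the limiting fraction, and with $(1-\varepsilon)\log_\beta n-O(1)$ layers the fraction tends to zero. The result covers the class of $N\to\infty$ copies of any connected digraph with more edges than vertices. For $r$-regular digraphs, $\lambda=r(r-1)^2$ and $\beta=2r-1$.
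\end{abstract}

\section{Introduction}

A message-passing architecture divides its inputs into classes that no choice of weights can split. For Graph Neural Networks these are the classes of the Weisfeiler--Leman (WL) test \cite{xu}, and for Directed Graph Neural Networks (Dir-GNNs) those of its directed version, D-WL \cite{rossi}. Topological Deep Learning refines such classes by lifting a graph to a complex and passing messages between simplices \cite{bodnar}. The value of a lifting depends on how much of each class it resolves, and on how many layers this takes. We answer both questions for the directed flag complex lifting.

\textbf{Related Works.} Lecha et al.\ \cite{lecha} introduced Directed Simplicial Neural Networks (Dir-SNNs). Their Theorem~1 states that some Dir-SNNs are strictly more powerful than Dir-GNNs, with strictness witnessed by one pair of digraphs. The analogous statement for semi-simplicial networks appears in \cite{ssn}, and logical characterizations of topological networks appear in \cite{akbari}.

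On the probabilistic side, WL identifies almost all graphs \cite{bes}. Distance profiles identify almost all regular graphs of small degree \cite{bollobas}, an idea used for $K$-hop networks in \cite{feng}. The work closest to ours is that of Isaev et al.\ \cite{isaev}. For undirected random $r$-regular graphs with $r_0\le r\le n/2$, where $r_0$ is a large constant, they show that colour refinement separates all vertices within $2\operatorname{diam}+3$ rounds from any non-trivial colouring. For growing $r$ they obtain such a colouring from triangle counts. Random graphs with a prescribed equitable partition were studied as network models in \cite{newman}.

\textbf{Current Gaps.} A separated pair does not tell us whether Dir-SNNs help on a typical member of a Dir-GNN class, whether they determine it up to isomorphism, or at what depth. The random regular results concern undirected classes with a single vertex colour. Moreover, the principle that every non-trivial colouring refines completely is false for general classes (Sec.~\ref{sec:counter}).

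\textbf{Contribution.} We strengthen \cite[Thm.~1]{lecha} in three ways, for every balanced Dir-GNN class.
\begin{enumerate}[leftmargin=19pt]
\item[\textit{\textbf{C1.}}] We pass from separation to \textbf{identification}. Outside a vanishing fraction of the class, one Dir-SNN determines every member that contains a directed triangle up to isomorphism.
\item[\textit{\textbf{C2.}}] We find the \textbf{exact asymptotic fraction} of the class that Dir-SNNs can identify. Simplices of dimension at most two attain it.
\item[\textit{\textbf{C3.}}] We find the \textbf{depth threshold}, including its leading constant whenever the threshold is unbounded.
\end{enumerate}

\section{Background}

We recall the lifting and the networks, and then describe the classes on which we compare them.

\textbf{Directed Flag Complexes.} Digraphs are finite and have no loops or parallel edges. Opposite edges are allowed. Unless stated otherwise, degrees, distances, walks, cycles and connectivity ignore directions, and two opposite edges form a cycle of length two. A $k$-simplex of the directed flag complex is a tuple $(v_0,\dots,v_k)$ such that $(v_i,v_j)$ is an edge whenever $i<j$. The face map $d_i$ deletes $v_i$. A \emph{directed triangle}, or simply a triangle, is a $2$-simplex.

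\textbf{Dir-SNNs.} Let $\sigma,\tau$ have equal dimension. Following \cite{lecha}, $\tau\in\mathcal A^{ij}_{\downarrow,k}(\sigma)$ if a simplex $\kappa$ of dimension $\dim\sigma-k$ is a face of both $d_i(\sigma)$ and $d_j(\tau)$. Similarly, $\tau\in\mathcal A^{ij}_{\uparrow,k}(\sigma)$ if $\sigma\subseteq d_i(\kappa)$ and $\tau\subseteq d_j(\kappa)$ for some $\kappa$ of dimension $\dim\sigma+k$. The dimension of $\kappa$ is truncated to the range present in the complex.

A layer updates the feature $\mathbf x_\sigma$ from its old value, from messages $\psi(\mathbf x_\sigma,\mathbf x_\tau,\mathbf x_\kappa)$ aggregated over each adjacency, and from boundary and coboundary messages. If several $\kappa$ witness an adjacency, the message may depend on the multiset of their features. Input features are constant, and the output is a function of the multisets of final features in each dimension. A network \emph{identifies} $G$ if every digraph with the same output, of any size, is isomorphic to $G$.

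\textbf{Dir-GNN Classes.} D-WL starts from a constant colouring and repeatedly appends to each vertex colour the multisets of colours of the in-neighbours and of the out-neighbours. Let $V_1,\dots,V_q$ be the stable colour classes, or \emph{cells}, of an $n$-vertex digraph, and let $n_i=|V_i|$. Every vertex of $V_i$ has the same number $\delta^+_{ij}$ of out-neighbours in $V_j$, and every vertex of $V_j$ has the same number $\delta^-_{ij}$ of in-neighbours in $V_i$. The $m_{ij}=n_i\delta^+_{ij}$ edges from $V_i$ to $V_j$ form a \emph{block}, of density $p_{ij}=m_{ij}/(n_in_j)$.

The \emph{class} $\W$ consists of all digraphs on the same cells with the same numbers $\delta^\pm_{ij}$. Up to relabelling, these are the digraphs that D-WL cannot distinguish from the given one. Every Dir-GNN is therefore constant on $\W$ \cite{rossi}.

\section{Identification by Directed Simplicial Neural Networks}

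We first specify the classes, their two parameters and the network, and then state the main result.

\textbf{Balanced Classes.} A class is \emph{$C$-balanced} if:
\begin{enumerate}[label=(B\arabic*),leftmargin=25pt]
\item every cell has at least $n/C$ vertices;
\item the non-zero densities are at most $1-1/C$ and are within a factor $C$ of one another;
\item the non-empty blocks connect all cells, and the members have more edges than vertices.
\end{enumerate}
Given connectivity, the last requirement excludes only forests and unions of cycles with trees attached.

Repeatedly deleting the cells of degree one removes equally many edges and vertices, and leaves a connected family of cells, the \emph{core}. A \emph{branch} cell or vertex is one of degree at least three in the core. By (B3), a branch cell exists.

\textbf{Triangle Intensity and Growth Rate.} Let $[\cdot]$ denote an indicator. Define
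\begin{equation}\label{eq:lambda}
\lambda=\sum_{i,j,l}\delta^+_{jl}\,\bigl(\delta^-_{il}-[i=j]\bigr)\bigl(\delta^+_{ij}-[j=l]\bigr),
\end{equation}
summing over core cells whose blocks $ij$, $jl$ and $il$ are non-empty.

Cut each core edge into two \emph{stubs}. An edge in block $ij$ gives a stub of \emph{type} $(i,j,+)$, located at $V_i$, and one of the opposite type $(i,j,-)$, located at $V_j$. Write $\bar a$ for the opposite of a type $a$, and $\delta_a=\delta^\pm_{ij}$ for $a=(i,j,\pm)$. The non-backtracking matrix of the class is
\begin{equation}\label{eq:M}
M_{ab}=\begin{cases}\delta_b-[b=\bar a]&\text{if $b$ and $\bar a$ are located at one cell},\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $\beta$ be its spectral radius.

\textbf{The Network.} We define an $L$-layer Dir-SNN $\Net_L$ that does not depend on the class. In layer one, each edge counts its neighbours in $\mathcal A^{02}_{\uparrow,1}$ and $\mathcal A^{20}_{\uparrow,1}$. These are the numbers of triangles $(x,y,z)$ in which it is $(y,z)$ and $(x,y)$, respectively. In layer two, each vertex $v$ sums these counts over its incoming and its outgoing edges, through $\mathcal A^{01}_{\uparrow,1}$ and $\mathcal A^{10}_{\uparrow,1}$. It thereby obtains the triple $\chi_0(v)$ of the numbers of triangles in which it is first, second and third. The remaining layers use these two adjacencies to compute
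\begin{equation}\label{eq:chi}
\chi_{t+1}(v)=\bigl(\chi_t(v),\{\!\{\chi_t(u)\}\!\}_{u\to v},\{\!\{\chi_t(u)\}\!\}_{v\to u}\bigr).
\end{equation}
The output encodes the multiset of the colours $\chi_{L-2}(v)$. As in \cite{xu,lecha}, aggregation is injective. Sums suffice, since the countably many colours can be encoded by rationally independent reals.

\textbf{Expressiveness of Dir-SNNs.} We write \emph{whp} for ``with probability tending to one''.

\begin{theorem}\label{thm:main}
For all $C>1$ and $\varepsilon>0$ there is a constant $K$ with the following property. Take any sequence of $C$-balanced classes $\W$ with $n\to\infty$, and let $G$ be uniformly random in $\W$.
\begin{enumerate}[label=(\alph*),leftmargin=17pt]
\item $G$ contains a directed triangle with probability $1-e^{-\lambda}+o(1)$.
\item Whp, if $G$ contains a directed triangle, then $\Net_L$ identifies $G$ for all $L\ge(1+\varepsilon)\log_\beta n+K$.
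\item Whp, if $G$ contains no directed triangle, then no Dir-SNN identifies $G$.
\item Whp, no Dir-SNN with at most $(1-\varepsilon)\log_\beta n-K$ layers identifies $G$.
\end{enumerate}
For large $n$, no Dir-GNN identifies any member of $\W$.
\end{theorem}

The proof is in the Appendix. In (c) and (d), the network may use all dimensions and adjacencies, and may be chosen after seeing $G$. Since $\chi_t$ refines round $t$ of D-WL on all digraphs, $\Net_{L+2}$ separates every pair that an $L$-layer Dir-GNN separates. Theorem~\ref{thm:main} therefore implies \cite[Thm.~1]{lecha}.

The main step for sparse classes is to grow neighbourhoods simultaneously from the triangles and from many pairs of equally coloured vertices. They meet at radius about $\frac12\log_\beta n$. The number of edges in which they meet fluctuates, and the network sees this number through walk counts of twice that length.

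\textit{\textbf{Remark.}} Part (b) also holds for the networks of \cite{ssn}, which subsume Dir-SNNs. We do not claim (c) or (d) for that larger family.

\section{Examples}

We evaluate Theorem~\ref{thm:main} on three families.

\subsection{Copies of an Arbitrary Digraph}
Let $F$ be any connected digraph with more edges than vertices. The class of $N\ge2$ disjoint copies of $F$ is $C$-balanced, with $C$, $\lambda$ and $\beta$ depending only on $F$. As $N\to\infty$, the fraction of this class that Dir-SNNs identify tends to $1-e^{-\lambda}$. If $F$ contains a triangle, then $\lambda>0$, and the depth threshold is $(1+o(1))\log_\beta N$.

\subsection{Regular Digraphs}
The digraphs with all in- and out-degrees equal to $r$ form one class. It is balanced when $2\le r\le(1-c)n$ for a fixed $c>0$. Equations \eqref{eq:lambda} and \eqref{eq:M} give $\lambda=r(r-1)^2$ and $\beta=2r-1$; see Table~\ref{tab}.

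\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Degree}&\textbf{Dir-GNN}&\textbf{Dir-SNN}&\textbf{Depth}\\\hline
$r=2$&$0$&$1-e^{-2}\approx0.865$&$\sim\log_3n$\\\hline
$r=3$&$0$&$1-e^{-12}$&$\sim\log_5n$\\\hline
$1\ll r\le n^{o(1)}$&$0$&$1$&$\sim\log_rn$\\\hline
$n^c\le r\le(1-c)n$&$0$&$1$&$O(1)$\\\hline
\end{tabular}
\caption{Limiting fraction of $r$-regular digraphs identified.}\label{tab}
\end{table}

\subsection{A Class with Stable Refinements}\label{sec:counter}
Let $V_1$ carry a $2$-regular digraph, and let the vertices of $V_2$ subdivide the edges of a second $2$-regular directed multigraph on $V_1$. By K\H onig's theorem, that multigraph splits into two $1$-regular ones. Colouring $V_2$ by this splitting gives a colouring that refines the cells and that D-WL never refines further. Thus the analogue of the theorem of \cite{isaev} fails in every member of the class. Theorem~\ref{thm:main} still applies, with $\lambda=6$.

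\section{Conclusions}
On a balanced Dir-GNN class, the presence of one directed triangle almost always decides whether Dir-SNNs can identify a digraph. This gives the rate $1-e^{-\lambda}$, attained in dimension two and at depth about $\log_\beta n$. The result concerns expressiveness with exact aggregation, and says nothing about training. It does not cover classes with unboundedly many cells, with cell sizes or densities of different orders, or with densities tending to one.

\appendix

We first prove three deterministic lemmas, then treat sparse and dense classes, and finally deduce Theorem~\ref{thm:main}. Several tools are borrowed. The configuration model and the moment computations for short cycles are standard \cite{wormald}, and the use of fluctuations in breadth-first exploration goes back to \cite{bollobas}. Our dense case follows the outline of \cite{isaev}: enlarge a colour class, split into many classes, and then separate all vertices. Divisibility of the triangle count is also used there. We carry out this outline with column shuffling as in \cite{cook} and decoupling as in \cite{ctv}.

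\textbf{Conventions.} Let $\Delta$ be the maximum degree. By (B1) and (B2), $q\le C$, and all non-zero $\delta^\pm_{ij}$ and $np_{ij}$ are $\Theta(\Delta)$. We may take $\varepsilon$ small in terms of $C$. Put $\eta=\varepsilon^2/100$. A class is \emph{sparse} if $\Delta\le n^\eta$ and \emph{dense} otherwise. By passing to subsequences, we may treat the two cases separately. The letter $c$ denotes positive constants. These and all implicit constants depend only on $C$, except in the dense case, where they may also depend on other fixed parameters.

Distinct vertices are \emph{$t$-twins} if they have the same colour $\chi_t$. For $t\ge q$, twins lie in one cell, because D-WL stabilizes within $q$ rounds. The colour $\chi_{t+r}(v)$ determines the tree of non-backtracking walks of length at most $r$ from $v$, with its edge directions and $\chi_t$-colours. To recover it, unfold \eqref{eq:chi}, deleting at each step one copy of the parent's colour from the appropriate multiset.

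Every core vertex is within distance $q-1$ of a branch vertex. Hence the core decomposes into \emph{threads} of length at most $2q$. These are paths, possibly closed, whose ends are branch vertices and whose inner vertices are not. In particular, every cycle contains a branch vertex. The trees attached to the core have depth at most $q$, and they occur only if $\Delta=O(1)$.

\subsection{Deterministic Lemmas}

\begin{lemma}\label{lem:M}
We have $\beta=\Theta(\Delta)$ and $1+c\le\beta\le\Delta$, so $\log\beta=\Theta(\log\Delta)$. All row sums of $M^j$ are $\Theta(\beta^j)$. If $\lambda>0$, there are a type $a$ and $j_0=O(1)$ such that
\[
(M^j)_{ba}\ge c\beta^j\quad\text{and}\quad(M^j)_{b\bar a}\ge c\beta^j
\]
for every type $b$ located at a branch cell and every $j\ge j_0$ with $j\equiv1\pmod3$.
\end{lemma}

\begin{proof}
Write $a\to b$ if $M_{ab}>0$. This is equivalent to $\bar b\to\bar a$. Normalize the rows of $M$ to obtain a Markov chain. The total number of stubs of each type is a positive stationary measure. Indeed, if $b$ is located at a cell $V_i$ of core degree $D$, the mass entering $b$ is
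\[
\sum_{a'\text{ at }V_i}n_i\delta_{a'}\frac{\delta_b-[b=a']}{D-1}=n_i\delta_b.
\]
Thus all communicating classes are closed.

Any two types at a branch cell have a common predecessor, namely the opposite type of a third stub. It follows that the types at this cell and their opposites all communicate. This property passes to an adjacent cell of core degree two: if its stubs have types $b,b'$ and $b$ communicates with $\bar b$, use $\bar b\to b'$ and $\bar{b'}\to b$. By connectivity, $M$ is irreducible.

The non-zero entries of $M$ are $\Theta(\Delta)$, and its row sums lie between $1$ and $\Delta$. Hence $\beta=\Theta(\Delta)$ and $\beta\le\Delta$. By irreducibility, the entries of the right Perron vector are within a constant factor of one another, which gives the row sums of $M^j$. Some row sum of $M$ is at least two. So all row sums of a bounded power of $M$ are at least two, and $\beta\ge1+c$.

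Each term of \eqref{eq:lambda} is the product of the entries of $M$ along
\begin{equation}\label{eq:closed}
(i,j,+)\to(j,l,+)\to(i,l,-)\to(i,j,+).
\end{equation}
If $\lambda>0$, the period $g$ of $M$ therefore divides three. Let $\varphi$ assign to each type a phase in $\mathbb Z_g$ that increases by one along arrows. The map $b\mapsto-\varphi(\bar b)$ has the same property, so $\varphi(b)+\varphi(\bar b)$ is constant. As $g$ is odd, we can shift $\varphi$ to make this constant $-1$.

The types at a branch cell have a common phase $f$. An arrow $\bar b\to b'$ at that cell gives $f=(-1-f)+1$, so $f=0$. Choose $a$ with $\varphi(a)=1$. Then $\varphi(\bar a)=-2=1$ in $\mathbb Z_g$. For some bounded multiple $j_0$ of three, all entries of $M^{j_0}$ between types of equal phase are positive, and hence at least $c\beta^{j_0}$. Row $b$ of $M^{j-j_0}$ is supported on phase one and has sum $\Theta(\beta^{j-j_0})$. Multiplying proves the claim.
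\end{proof}

The next lemma gives identification even when some vertices have twins, as sibling leaves may.

\begin{lemma}\label{lem:identify}
If no branch vertex of $G\in\W$ has a $t$-twin, then $\Net_L$ identifies $G$ for all $L\ge t+4q+4$.
\end{lemma}

\begin{proof}
Let $U$ be the set of branch vertices, and let $H$ have the same output as $G$. Each $\chi_t$-colour of $U$ occurs exactly once in $H$, which matches $U$ with a set $U'\subseteq V(H)$.

The components of $G-U$ are trees of diameter at most $4q$. For $v\notin U$, the colour $\chi_{t+4q+2}(v)$ shows that no non-backtracking walk of length $4q+1$ from $v$ avoids $U$. It also determines the tree of the shorter such walks, labelled by $\chi_{t+1}$. A vertex of $H$ with this colour therefore has an isomorphic rooted labelled component in $H-U'$. Counting colours gives an isomorphism $G-U\to H-U'$ that preserves $\chi_{t+1}$. The matching of $U$ with $U'$ also preserves $\chi_{t+1}$. Since this colour records all edges to and from $U$, the two maps combine into an isomorphism $G\to H$.
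\end{proof}

Let $R(G)$ be the set of vertices lying in triangles. Let $E_L(G)$ be the set of edges with an end within distance $L+1$ of $R(G)$.

\begin{lemma}\label{lem:local}
If $G,H\in\W$ and $E_L(G)=E_L(H)$, then every Dir-SNN with at most $L$ layers has the same output on $G$ and $H$.
\end{lemma}

\begin{proof}
The two complexes have the same simplices of dimension at least two, and the same set $R$. Measure the distance of a simplex from $R$ by its nearest vertex. A simplex at distance greater than $l$ is a vertex or an edge. We claim that its feature after $l$ layers depends only on its cell or block, in the same way in $G$ and $H$. This follows by induction on $l$. The simplices in its messages are at distance greater than $l-1$, and their cells and blocks, with multiplicities, are prescribed by the numbers $\delta^\pm_{ij}$.

The simplices at distance at most $L$, and all simplices in their messages, are common to both complexes. A second induction, using the claim for the more distant neighbours, shows that their features agree in the first $L$ layers. The remaining simplices are covered by the claim, and each cell or block contains equally many of them in $G$ and $H$.
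\end{proof}

\subsection{Sparse Classes}

We use the following consequence of \cite[Thm.~4.6]{mckay}; see also \cite[Thms.~2.1 and~2.2]{ghim}. Let $(s_x)$ and $(t_y)$ be bipartite degree sequences with common sum $S\to\infty$, and let $X$ be a graph of forbidden edges. Suppose that all degrees, including those of $X$, are at most $S^{1/10}$. Then the number of simple bipartite graphs with these degrees that avoid $X$ is
\begin{equation}\label{eq:mckay}
\frac{S!}{\prod s_x!\prod t_y!}\exp\Bigl(-\frac{S_2T_2}{2S^2}-\frac1S\sum_{xy\in X}s_xt_y+o(1)\Bigr),
\end{equation}
where $S_2=\sum s_x(s_x-1)$ and $T_2=\sum t_y(t_y-1)$.

The blocks of $G$ are independent. Apply \eqref{eq:mckay} to each, forbidding loops. In the \emph{configuration model}, stubs of opposite types are matched uniformly at random. By \eqref{eq:mckay}, it has no loops or parallel edges with probability $e^{-O(\Delta^2)}$. Conditioned on this event, it is distributed as the core of $G$.

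Now let $F$ be a set of at most $\log^2n$ possible core edges, with $F_{ij}$ edges in block $ij$ and $f(v,a)$ stubs of type $a$ at $v$. Subtracting the degrees of $F$ and forbidding its edges changes the exponent in \eqref{eq:mckay} by $o(1)$. Writing $(\cdot)_f$ for the falling factorial, we obtain
\begin{equation}\label{eq:sub}
\PP(F\subseteq G)=(1+o(1))\frac{\prod_{v,a}(\delta_a)_{f(v,a)}}{\prod_{ij}m_{ij}^{F_{ij}}}\le O(\Delta/n)^{|F|}.
\end{equation}

\begin{lemma}\label{lem:sparse}
In sparse classes, Theorem~\ref{thm:main}(a) holds and $|\W|\ge e^nn!$ for large $n$. There is $c_1=c_1(C)>0$ such that whp $|R(G)|\le n^{\varepsilon/4}$ and every ball of radius $c_1\log_\Delta n$ contains at most one cycle.
\end{lemma}

\begin{proof}
A triangle gives a positive term in \eqref{eq:lambda}, so there are none if $\lambda=0$. Otherwise, let $T$ be their number. By \eqref{eq:sub}, the expected number with vertices in $V_i,V_j,V_l$ is asymptotic to the product along \eqref{eq:closed}. Thus $\EE T\sim\lambda=O(\Delta^3)$, and Markov's inequality bounds $|R(G)|$.

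For fixed $r$, vertex-disjoint $r$-tuples contribute $(1+o(1))\lambda^r$ to the $r$-th factorial moment of $T$. Any other union of $r$ distinct triangles has more edges than vertices, and these contribute $O_r(\Delta^{3r}/n)$. Pass to a subsequence on which either $M$ is constant or $\Delta\to\infty$. In the first case, $T$ is asymptotically Poisson with mean $\lambda$. In the second, $\lambda\to\infty$, and Chebyshev's inequality gives $T>0$ whp. This proves (a).

A branch cell has at least $n/C$ vertices, so the members have at least $(1+1/(2C))n$ edges. By \eqref{eq:mckay},
\[
|\W|\ge(cn/\Delta)^{(1+1/(2C))n}e^{-O(\Delta^2)}\ge e^nn!.
\]
Finally, a ball of radius $\rho$ with two cycles contains a connected core subgraph with $v\le4\rho+1$ vertices and $v+1$ edges. There are at most $O(n)^v$ possible such subgraphs for each $v$. By \eqref{eq:sub}, the expected number present is at most $O(\Delta)^{4\rho+2}/n$. This is $o(1)$ for $\rho=c_1\log_\Delta n$ and small $c_1$.
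\end{proof}

We now show that few branch vertices have twins.

\begin{lemma}\label{lem:few}
In sparse classes there is $t_0=(1+2\varepsilon)\log_\beta n+O(1/\varepsilon)$, with $t_0\ge q$, such that whp the following holds. If $G$ has a triangle, then at most $n^{O(\varepsilon)}$ branch vertices have a $t_0$-twin.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$, and we work in the core. Put
\begin{align*}
k&=\lceil n^{\varepsilon/4}\rceil,&m&=\lceil\varepsilon\log_\beta n\rceil,\\
J_0&=\lceil(\tfrac12+\varepsilon)\log_\beta n\rceil,&J&=J_0+3\lceil10/\varepsilon\rceil,
\end{align*}
and $t_0=q+2J+1$. Since $\beta\le n^\eta$, we have $\beta^{J+2}\le n^{1/2+2\varepsilon}$.

\textit{1) Exploration.} Fix a set $R$ with $1\le|R|\le k$ and distinct vertices $x_1,x_1',\dots,x_k,x_k'$ outside it. Let $Z$ consist of $R$ and these vertices. Explore the configuration model from $Z$ in breadth-first order. At stage $j$, the partners of all stubs at distance less than $j$ from $Z$ have been revealed. The unrevealed stubs at distance $j$ form the \emph{frontier}. By Lemma~\ref{lem:M}, its size is at most some $f_j=O(k\beta^{j+1})$.

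A vertex at distance $j$ is \emph{$i$-private} if exactly one walk of length $j$ leads to it from $Z$, and this walk starts at $x_i$ (for $i\ge1$) or in $R$ (for $i=0$). Let the row vector $N^i_j$ count the frontier stubs at $i$-private vertices by type. Call the exploration \emph{spread} if, for each $0\le i\le k$, the vector $N^i_m$ dominates row $b_i$ of $M^m$ for some type $b_i$ located at a branch cell.

Let $W_r(x)$ be the number of walks of length $r$ from $x$ to $R$. Let $\mathcal E$ be the event that the exploration is spread and
\begin{equation}\label{eq:equal}
W_r(x_i)=W_r(x_i')\qquad(1\le i\le k,\ r\le2J+1).
\end{equation}
We bound $\PP(\mathcal E)$ in the next two steps.

\textit{2) Collisions.} A frontier stub \emph{collides} if its partner is another frontier stub, or lies at the same vertex as the partner of another frontier stub. Let $\kappa_j$ count the colliding stubs at stage $j\le J$. Reveal the partners one at a time. At least $cn\Delta$ stubs of each type remain unrevealed. So each step hits the frontier or an already reached vertex with conditional probability $O(f_j/n)$, and each hit accounts for at most two colliding stubs.

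By the binomial tail bound, $\kappa_j=O(n^{\varepsilon/2}+f_j^2/n)$ except with probability $2^{-n^{\varepsilon/2}}$. Outside an event of probability $(J+1)2^{-n^{\varepsilon/2}}$, we therefore have
\begin{equation}\label{eq:coll}
\kappa_j\le n^{-\varepsilon/3}\beta^j\qquad(m\le j\le J).
\end{equation}
A non-colliding stub of type $b$ at an $i$-private vertex leads to an $i$-private vertex with $M_{bb'}$ frontier stubs of each type $b'$. Thus $N^i_{j+1}\ge(N^i_j-\kappa_j\mathbf 1)M$ entrywise, and
\[
N^i_j\ge N^i_mM^{j-m}-\sum_{h=m}^{j-1}\kappa_h\mathbf 1M^{j-h}.
\]
Under \eqref{eq:coll}, each entry of the sum is $o(\beta^j)$, because $J=O(\log n)$. Call $j$ a \emph{test stage} if $J_0<j\le J$ and $j\equiv1\pmod3$, and take $a$ from Lemma~\ref{lem:M}. If the exploration is spread and \eqref{eq:coll} holds, then at each test stage the entries $a$ and $\bar a$ of every $N^i_j$ are at least $c\beta^j$.

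\textit{3) Walk counts.} At a test stage $j$, let $P_i$, for $i\ge1$, be the set of frontier stubs of type $a$ at $i$-private vertices. Let $P_0$ be the set of frontier stubs of type $\bar a$ at $0$-private vertices. First reveal the partners of all other frontier stubs. Then reveal those of the remaining stubs of $P_1,\dots,P_k$, in this order. Let $H_i$ be the number of edges between $P_i$ and $P_0$.

Write $w_j$ for numbers of walks of length $j$. For $x\in Z$,
\[
W_{2j+1}(x)=\sum_{(y,z)}w_j(x,y)\,w_j(R,z),
\]
where $(y,z)$ runs over all edges in both orientations. The two weights are known at the start of stage $j$, and they vanish beyond distance $j$ from $Z$. After the first reveal, the only unknown edges that can contribute join some $P_i$ to $P_0$. By privacy, such an edge contributes one for $x=x_i$ and zero for every other $x\in Z\setminus R$. Consequently,
\[
W_{2j+1}(x_i)-W_{2j+1}(x_i')=H_i+\text{(an already revealed quantity)}.
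\]
So \eqref{eq:equal} prescribes the value of $H_i$ before $P_i$ is revealed.

Given the past, $H_i$ is hypergeometric with population $\Theta(n\Delta)$, and both its sample size and its number of marked items are $o(n)$. If $P_i$ and $P_0$ each still have at least $c\beta^j/2$ unrevealed stubs, its variance is $\Omega(\beta^{2j}/(n\Delta))=\Omega(n^{3\varepsilon/2})$. A hypergeometric variable of variance $\sigma^2$ has point probabilities $O(1/\sigma)$. Hence, given the past, the probability that this size condition holds and $H_i$ takes the prescribed value is at most $n^{-\varepsilon/2}$.

Every stub of $P_i$ or $P_0$ that was revealed earlier in the stage collides. So on $\mathcal E$ and \eqref{eq:coll}, the size condition holds in all $k\lceil10/\varepsilon\rceil$ tests. We conclude that
\[
\PP(\mathcal E)\le n^{-5k}+(J+1)2^{-n^{\varepsilon/2}}.
\]
There are at most $(n+1)^{3k}$ choices of $R$ and the pairs, and passing to $G$ costs a factor $e^{O(\Delta^2)}\le e^k$. Therefore, whp $\mathcal E$ holds in $G$ for none of these choices.

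\textit{4) Choosing the twins.} Assume this conclusion and that of Lemma~\ref{lem:sparse}, and let $R=R(G)\ne\emptyset$. By \eqref{eq:sub} and Markov's inequality, whp there are at most $n^{O(\varepsilon)}$ cycles of length at most $4m+3$. Balls of radius $2m+1$ have at most $n^{O(\varepsilon)}$ vertices.

Suppose that more than $n^{C_1\varepsilon}$ branch vertices have $t_0$-twins, where $C_1=C_1(C)$ is large. They contain at least $n^{C_1\varepsilon}/3$ disjoint twin pairs. Discard the pairs that come within distance $2m+1$ of $R$ or of one of the short cycles. Then greedily select $k$ pairs $(x_i,x_i')$ at mutual distances greater than $2m+1$. They satisfy \eqref{eq:equal}, since $\chi_{q+r}$ determines $W_r$.

The ball of radius $2m+1$ around $x_i$ is a tree. Choose a stub at $x_i$ that does not lead towards $x_i'$ in this tree. For $i=0$, take a branch vertex $x_0$ of a triangle and a stub at $x_0$ not on that triangle. The ball of radius $2m+2$ around $x_0$ contains no other cycle, so no other vertex of $R$ is within distance $2m+1$.

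In both cases, the chosen stub starts a bridge of the ball of radius $2m+1$, beyond which lies a tree with no vertex of $Z$. Every non-backtracking walk of length $m$ that starts with this stub therefore ends at an $i$-private vertex. Thus the exploration is spread and $\mathcal E$ holds, a contradiction.
\end{proof}

A few more layers remove the remaining twins.

\begin{lemma}\label{lem:none}
In sparse classes, whp the following holds. If $G$ has a triangle, then no branch vertex has a $t_1$-twin, where $t_1=t_0+O(\varepsilon\log_\beta n)$.
\end{lemma}

\begin{proof}
Replace each thread by an edge. This gives a multigraph on the branch vertices, of minimum degree $D\ge\max(3,c\Delta)$. Choose $\ell=O(\varepsilon\log_\Delta n)$ so that $(D/2)^\ell$ exceeds the bound in Lemma~\ref{lem:few}, and put $t_1=t_0+2q\ell$.

Suppose that branch vertices $u,v$ are $t_1$-twins, and let $\rho=2q(\ell+1)$. Each component of the subgraph of $G$ induced by the two balls of radius $\rho$ around them lies in a ball of radius $3\rho+1$. By Lemma~\ref{lem:sparse} it has at most one cycle, since $\varepsilon$ is small. In the multigraph, every set of vertices within distance $\ell$ of $\{u,v\}$ thus spans at most as many edges as it has vertices.

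Let $S$ lie within distance $\ell-1$ of $\{u,v\}$, and suppose that each of its vertices has a $(t+2q)$-twin in $S$, where $t\ge q$. Let $N$ consist of $S$ and its neighbours. Let $S'\supseteq S$ be the set of vertices of $N$ that have a $t$-twin in $N$, and put $Q=N\setminus S'$.

Any two $(t+2q)$-twins have equal multisets of $\chi_t$-colours on their neighbours in the multigraph. A vertex of $Q$ adjacent to $x\in S$ must therefore also be adjacent to a twin of $x$ in $S$. Writing $e$ for numbers of edges, we get $|Q|\le e(S,Q)/2$. Since $e(N)\le|S'|+|Q|$,
\[
|S'|\ge e(S)+e(S,S'\setminus S)+\tfrac12e(S,Q)\ge\tfrac D2|S|.
\]
Applying this $\ell$ times, starting from $\{u,v\}$, produces at least $(D/2)^\ell$ branch vertices with $t_0$-twins. This contradicts Lemma~\ref{lem:few}.
\end{proof}

\subsection{Dense Classes}

Here all cells are branch cells. Regard a non-empty block, or its transpose, as a zero-one matrix with row set $X$, column set $Y$ and density $p$. If $X=Y$, its diagonal is zero. We write $N(\cdot)$ for neighbourhoods in this matrix, and $\deg_A(x)=|N(x)\cap A|$ for $A\subseteq Y$. There are $O(1)$ such matrices, so the statements below hold for all of them simultaneously.

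\textbf{Shuffling.} Fix $u$ disjoint pairs of columns. A row $x$ is \emph{free} for the pair $(y,y')$ if $x\notin\{y,y'\}$ and $x$ is adjacent to exactly one of $y,y'$. Condition on the sets of free rows, and on all of $G$ except the choice that each free row makes within its pair.

For each pair, the free rows that choose $y$ then form a uniform subset of prescribed size, independently of the other pairs. Since $y$ and $y'$ have equal degrees, this size differs by at most $1/2$ from half the number of free rows, so it is a mode of the binomial distribution. The conditional probability of any event is therefore at most
\begin{equation}\label{eq:coins}
(n+1)^u\times\text{(its probability under independent fair choices)}.
\end{equation}

In the \emph{independent model}, each possible edge of block $ij$ is present independently with probability $p_{ij}$.

\begin{lemma}\label{lem:dense}
In dense classes there are constants $c_0>0$ and $0<\gamma\le\eta/8$ such that:
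\begin{enumerate}[label=(\roman*),leftmargin=19pt]
\item with probability at least $1-e^{-c\Delta}$, all distinct columns satisfy $|N(y)\setminus N(y')|\ge c_0\Delta$, and $|\W|\ge e^nn!$ for large $n$;
\item an event that prescribes the presence or absence of boundedly many possible edges has $1+O(1/\Delta)$ times its probability in the independent model;
\item whp, every $A\subseteq Y$ satisfies
\begin{equation}\label{eq:mix}
\sum_{x\in X}(\deg_A(x)-p|A|)^2\le\Delta^2n^{-2\gamma}|A|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D$ be the column degree. Fix $y\ne y'$, and put $f(z)=|N(y)\setminus N(z)|$ and $t=f(y')$. Choose a column $z$, a row $x\ne z$ in $(N(y)\cap N(y'))\setminus N(z)$, and a row $x'\ne y'$ in $N(z)\setminus(N(y)\cup N(y'))$. Replacing $xy',x'z$ by $xz,x'y'$ stays in $\W$ and increases $t$ by one.

For each $z$ there are at least $(f(z)-t-1)_+^2$ choices. The average of $f$ is $D(1-p)\ge D/C$. By convexity, there are at least $|Y|(D/C-t-1)_+^2$ choices in total, whereas the operation can be reversed in at most $|Y|(t+1)^2$ ways. For $t+1\le D/(3C)$, the value $t$ is thus at most a quarter as likely as $t+1$. Hence $\PP(t\le D/(6C))\le e^{-c\Delta}$, and a union bound proves the first claim. Shuffling $\lfloor|Y|/2\rfloor$ pairs in one digraph that satisfies it produces $2^{cn\Delta}\ge e^nn!$ members.

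(ii) Let $\Phi$ be such an event, and let $xy$ be a further possible edge. Let $y'\ne x,y$ be a column whose vertex is not mentioned in $\Phi$, and shuffle $(y,y')$. By (i), there are $\Omega(\Delta)$ free rows except with probability $e^{-c\Delta}$. The event $\Phi$ fixes the choices of $O(1)$ free rows other than $x$. If $x$ is free, it then chooses $y$ with probability $1/2+O(1/\Delta)$. Otherwise, its two entries are equal. Therefore
\[
\PP(\Phi,xy\in G)=(1+O(1/\Delta))\PP(\Phi,xy'\in G)+O(e^{-c\Delta}).
\]
Average over the $|Y|-O(1)$ choices of $y'$, of which $p|Y|-O(1)$ are always adjacent to $x$. The right side becomes $(1+O(1/\Delta))p\,\PP(\Phi)+O(e^{-c\Delta})$. By induction on the number of prescriptions, $\PP(\Phi)\ge n^{-O(1)}$, so the additive error is absorbed. The estimate for the absence of $xy$ follows because $1-p\ge1/C$.

(iii) Let $B$ be the matrix, and put $h=\lceil1/\eta\rceil+1$. Expand $\EE\operatorname{tr}(BB^\top)^h$ over closed walks in the bipartite graph of rows and columns, and use (ii). Walks on $2h$ distinct vertices contribute at most $(1+O(1/\Delta))(p^2|X||Y|)^h$. Other walks whose support contains a cycle contribute $O(\Delta^{2h-1})$. Walks supported on a tree use at most $h$ edges, and contribute $O(n\Delta^h)=O(\Delta^{2h-1})$.

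The top singular value of $B$ is $p\sqrt{|X||Y|}$, with constant singular vectors. So the second singular value $s_2$ satisfies $\EE s_2^{2h}=O(\Delta^{2h-1})$. Whp $s_2\le\Delta^{1-1/(4h)}$, which gives \eqref{eq:mix} with $\gamma=\eta/(4h)$.
\end{proof}

Every vertex may now lie in many triangles, so we must show that triangle counts still split a cell.

\begin{lemma}\label{lem:seed}
In dense classes with $\lambda>0$, whp $\chi_0$ is non-constant on some cell.
\end{lemma}

\begin{proof}
Take non-empty blocks $ij,jl,il$, and let $T$ count the triangles whose last vertex is in $V_l$. If $\chi_0$ is constant on $V_l$, then $n_l$ divides $T$. We show that this divisibility event $\mathcal D$ has probability $o(1)$.

A \emph{frame} consists of nine distinct vertices. Three of them are $x\in V_i$, $y\in V_j$ and $z\in V_l$. For each $(u,v)\in\{(x,y),(y,z),(x,z)\}$, there are two further vertices $u',v'$ in the cells of $u,v$. The frame is \emph{active} if $G$ meets each of the three rectangles $\{u,u'\}\times\{v,v'\}$ in exactly $\{uv,u'v'\}$ or exactly $\{uv',u'v\}$. In each of these eight states, every subgraph of the prescribed edges has at most as many edges as vertices.

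Fix $r$, and let $Q$ count the $r$-tuples of vertex-disjoint active frames. In the independent model, a fraction $O(n^{-w})$ of the pairs of tuples share $w$ vertices. Such a pair prescribes at most $w$ common edges, so it is jointly active with probability at most $O((n/\Delta)^w)$ times the product of the separate probabilities. By Lemma~\ref{lem:dense}(ii), it follows that $\EE Q^2=(1+O(1/\Delta))(\EE Q)^2$ in $G$. Hence whp $Q\ge\EE Q/2$, and
\[
\PP(\mathcal D)\le o(1)+\frac{2\,\EE(Q\mathbf 1_{\mathcal D})}{\EE Q}\le o(1)+2\max\PP(\mathcal D\mid\text{tuple active}).
\]
Condition on a tuple being active and on all edges outside its rectangles. The indicators of the edges $xy$, $yz$ and $xz$ in the $r$ frames form three independent uniform vectors $\xi^1,\xi^2,\xi^3\in\{0,1\}^r$. The count $T$ is a polynomial of degree at most three in their entries. A triangle that uses three different rectangles must be the triangle $(x,y,z)$ of a frame. So the part of $T$ involving all three vectors is $\sum_{h=1}^r\xi^1_h\xi^2_h\xi^3_h$.

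Take independent copies $\tilde\xi^1,\tilde\xi^2,\tilde\xi^3$. By three applications of Cauchy--Schwarz, the eighth power of the conditional probability of $\mathcal D$ is at most the probability that $\mathcal D$ holds for all eight combinations of originals and copies. In that case, the alternating sum of the eight values of $T$ is divisible by $n_l$. For $n_l>r$, this means
\[
\sum_{h=1}^r(\xi^1_h-\tilde\xi^1_h)(\xi^2_h-\tilde\xi^2_h)(\xi^3_h-\tilde\xi^3_h)=0.
\]
The summands are independent, and each equals $1$ or $-1$ with probability $1/16$ apiece and is zero otherwise. The probability of this equation tends to zero as $r\to\infty$. Letting first $n$ and then $r$ tend to infinity proves the lemma.
\end{proof}

\begin{lemma}\label{lem:split}
Put $s=\lceil n^{1-\gamma}\rceil$ and $r=\lceil12/\eta\rceil$, and fix $\theta>0$. In dense classes, whp the following hold for all sets of columns.
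\begin{enumerate}[label=(\roman*),leftmargin=19pt]
\item If $1\le|A|<s$, then $\deg_A$ takes no positive value on more than $|X|-s$ rows.
\item If $A_0,A_1$ are disjoint and of size at least $s$, then $\deg_{A_1}$ takes each value on fewer than $\theta n$ rows.
\item If $A_0,\dots,A_r$ are disjoint and of size at least $s$, then at most $\theta n$ rows share their vector $(\deg_{A_1},\dots,\deg_{A_r})$ with another row.
\end{enumerate}
\end{lemma}

\begin{proof}
We shuffle at most $s$ pairs, so the factor in \eqref{eq:coins} is $e^{o(n)}$.

(i) Fix $A$, and pair it with columns outside $A$ by a uniformly random injection, independent of $G$. A row with a neighbour in $A$ is free for the pair of that neighbour with probability at least $1-p-o(1)\ge1/(2C)$. So if $G$ violates (i) for $A$, then with probability at least $c$ there are at least $cn$ rows that are free for some pair.

Now fix the pairing and suppose that there are this many such rows. Under fair choices, the values $\deg_A(x)$ are independent, and each such row takes any given value with probability at most $1/2$. There are $e^{o(n)}$ choices for the common value and for the fewer than $s$ exceptional rows. A violation thus has probability at most $e^{o(n)}2^{-(cn-s)}$. Averaging over the pairing bounds the probability that $A$ violates (i) by $e^{-\Omega(n)}$. There are only $e^{o(n)}$ sets $A$.

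(ii), (iii) Fix the sets. Choose a subset of size $s'=\lfloor s/r\rfloor$ in each $A_h$ with $h\ge1$, and equally many disjoint subsets of size $s'$ in $A_0$. Pair corresponding subsets by uniformly random bijections. Call a row \emph{rich} if, for every $h\ge1$, it is free for at least $n^{\eta/2}$ pairs meeting $A_h$.

By \eqref{eq:mix}, all but $o(n)$ rows have $(1\pm n^{-\gamma/4})ps'$ neighbours in every chosen subset. For such a row and each $h$, count the pairs in which it is adjacent only to the column in $A_h$. This count is hypergeometric, with mean $(1+o(1))p(1-p)s'\ge n^{3\eta/4}$ and variance at most its mean. The row is free for all but at most one of these pairs, so it is rich with probability $1-o(1)$. Hence, for every $G$ satisfying \eqref{eq:mix}, at least half of the pairings leave at most $\theta n/10$ rows that are not rich.

Fix a pairing and suppose that it has this property. Under fair choices, all the values $\deg_{A_h}(x)$ with $h\ge1$ are independent. For rich rows, their point probabilities are at most $n^{-\eta/4}$. A failure of (ii) gives $\theta n/2$ rich rows with a common value, which has probability at most $(n+1)2^nn^{-\eta\theta n/8}$. A failure of (iii) gives $w=\lceil\theta n/5\rceil$ disjoint pairs of rich rows with equal vectors, which has probability at most $n^{2w}n^{-r\eta w/4}\le n^{-w}$.

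Both bounds are $n^{-\Omega(n)}$. They absorb the factor in \eqref{eq:coins}, the factor two from averaging over pairings, and the at most $(r+2)^n$ choices of sets.
\end{proof}

\begin{lemma}\label{lem:discrete}
In dense classes with $\lambda>0$, there is $t=O(1)$ such that whp no vertex has a $t$-twin.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:dense}--\ref{lem:split}, with $\theta$ so small that $2(r+1)\theta\le1/C$ and $p\theta n\le c_0\Delta/2$ in every block. From round $q$ on, call a set \emph{visible} if it is a union of current colour classes. If $A\subseteq Y$ is visible, then the level sets of $\deg_A$ are visible one round later.

\textit{1) Growth.} By Lemma~\ref{lem:seed}, the column set of some matrix has a non-empty proper visible subset $A$. Call a subset of a cell \emph{large} if both it and its complement in the cell have at least $s$ vertices. If $A$ is not large, we may assume $|A|<s$.

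If no level set of $\deg_A$ has more than $|X|-s$ rows, then some union of level sets is large. Otherwise, Lemma~\ref{lem:split}(i) shows that the dominant value is zero, so the visible set $N(A)$ has fewer than $s$ rows. By \eqref{eq:mix}, $\sum_x\deg_A(x)^2=O(\Delta^2n^{-\gamma}|A|)$, whereas $\sum_x\deg_A(x)\ge c\Delta|A|$. Cauchy--Schwarz gives $|N(A)|\ge cn^\gamma|A|$. Repeat the argument with $N(A)$ and the transposed matrix. After $O(1/\gamma)$ rounds, some visible set is large.

\textit{2) Splitting.} By Lemma~\ref{lem:split}(ii), one round later all colour classes on the other side have fewer than $\theta n$ vertices. Group them into $r+1$ visible sets of size at least $s$. By Lemma~\ref{lem:split}(iii), after another round at most $\theta n$ vertices on the first side have twins.

\textit{3) Separation.} Suppose that the set $S$ of columns with $t$-twins has size at most $\theta n$. If the rows $x,x'$ are $(t+1)$-twins, then $N(x)\setminus N(x')\subseteq S$. Lemma~\ref{lem:dense}(i), applied to the transpose, gives
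\[
\deg_S(x)\ge c_0\Delta\ge p|S|+c_0\Delta/2.
\]
By \eqref{eq:mix}, only $O(n^{-2\gamma}|S|)$ rows satisfy this. Alternating sides removes all twins from both in $O(1/\gamma)$ rounds. The case $S=\emptyset$ shows that the absence of twins passes to every adjacent cell in one round. By connectivity, $q$ further rounds suffice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) The sparse case is in Lemma~\ref{lem:sparse}. In a dense class, either $\lambda=0$ and there are no triangles, or $\lambda=\Theta(\Delta^3)\to\infty$ and Lemma~\ref{lem:seed} gives a triangle whp.

(b) Combine Lemma~\ref{lem:identify} with Lemma~\ref{lem:none} in the sparse case and with Lemma~\ref{lem:discrete} in the dense case. The resulting depth is $(1+O(\varepsilon))\log_\beta n$ plus a constant depending on $C$ and $\varepsilon$. The constant in $O(\varepsilon)$ depends only on $C$, so rescaling $\varepsilon$ proves (b).

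For the remaining claims, Lemmas~\ref{lem:sparse} and~\ref{lem:dense} show that each isomorphism type has probability at most $n!/|\W|\le e^{-n}$. In particular, $\W$ contains several isomorphism types, and no Dir-GNN identifies any member.

(c) Triangle-free members have $E_L=\emptyset$ for every $L$. By Lemma~\ref{lem:local}, every Dir-SNN is constant on them. If one of them is identified, then they are all isomorphic, and their total probability is at most $e^{-n}$.

(d) In dense classes $\log_\beta n=O(1/\eta)$, so the claim is vacuous for large $K$. In sparse classes, put $L=\lfloor(1-\varepsilon)\log_\beta n\rfloor$. By Lemma~\ref{lem:M}, and because the attached trees have bounded size, a ball of radius $L+1$ meets $O(\beta^{L+2})$ edges. Whp $|R(G)|\le n^{\varepsilon/4}$, and then $|E_L(G)|\le n^{1-\varepsilon/2}$.

There are $e^{o(n)}$ edge sets of at most this size. By Lemma~\ref{lem:local}, among the members with a given $E_L$, at most one isomorphism type can be identified by any Dir-SNN with at most $L$ layers. The probability that some such network identifies $G$ is therefore at most $o(1)+e^{o(n)}e^{-n}=o(1)$.
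\end{proof}

\end{document}
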